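\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\def\Tr{\mathrm{Tr}\,}
\def\tr{\mathrm{tr}\,}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\CC{\mathbb{C}}
\def\RR{\mathbb{R}}
\def\re{\mathrm{Re}\,}
\def\im{\mathrm{Im}\,}
\def\erfc{\mathrm{erfc}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cQ{\mathcal{Q}}
\def\cZ{\mathcal{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Universal local limit of entrywise matrix diffusion at the real axis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the joint microscopic law of the eigenvalues, near a point of $(-1,1)$, for finitely many entrywise perturbations of a real $N\times N$ matrix with i.i.d. entries. The perturbations may be real or complex, have relative variance $O(1/N)$ and are asymptotically uncorrelated with the matrix. All entries are centred and have bounded moments, but need not be gaussian. The limiting spectra are parallel sections of the zero set of one explicit random entire function of several variables. This gives the local limit of non-hermitian Dyson Brownian motion at the real axis, at any finite set of times. It also gives a universal crossover between real and complex Ginibre statistics, whose density we compute in closed form. The scale $1/N$ is sharp: beyond it, imaginary noise produces complex Ginibre statistics and resampling of entries produces independent local spectra.
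\end{abstract}

\maketitle

\section{Introduction}

When the entries of a hermitian matrix diffuse, its eigenvalues obey a closed stochastic equation \cite{DYSON}. Much of our knowledge of parametric correlations and of universality rests on this fact. The passage from real to complex hermitian matrices is also understood: it was solved by Pandey and Mehta \cite{PM} and is universal \cite{EZ}. Without hermiticity the eigenvalues are coupled to the eigenvectors \cite{BGNTW} and the closed equation is lost. Grela \cite{GRELA} let the diffusion act on averaged characteristic polynomials instead. His last example is the flow
\begin{align}
\label{flow}
	\partial_\tau P(X,\tau) = \frac{1}{4N} \sum_{i,j} \left( \partial^2_{x_{ij}} + \alpha^2 \partial^2_{y_{ij}} \right) P(X,\tau), \qquad X_{ij}=x_{ij}+iy_{ij},
\end{align}
in which he looked for a precursor of the line of real eigenvalues. A few averaged determinants do not determine the spectrum. Our aim is the law of the eigenvalues themselves, for this flow and for its non-gaussian analogues.

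For a single real matrix with i.i.d. entries, the local statistics at the real axis are those of the real Ginibre ensemble \cite{BS}. This was proved by Tao and Vu \cite{TV} under four matching moments and by Osman \cite{OSMAN} without matching; see \cite{MO,DY} for complex entries and non-real points. Less is known about several correlated matrices. Tribe and Zaboronski \cite{TZ} computed a two-time correlation of the sign of the determinant for the real gaussian flow. For complex matrices there are theorems on mesoscopic scales \cite{BCH} and replica calculations of microscopic two-point functions \cite{FL,FYO}; the vicinity of the real axis is left open in \cite{FYO}. Between real and complex entries, Afanasiev \cite{AFA} studied moments of characteristic polynomials. The crossover of \cite{CM}, towards complex symmetric matrices, is a different one.

We describe the limit first. A gaussian matrix of type $\beta$ has independent standard entries, real for $\beta=1$ and circular complex for $\beta=2$. Let $\sigma_1\le\sigma_2\le\dots$ be the hard edge process, that is, the limit in finite-dimensional distributions of $\sqrt n$ times the singular values of such an $n\times n$ matrix \cite{RR}. Let $\Gamma_1,\dots,\Gamma_d$ be infinite gaussian matrices of the same type, independent of each other and of $\sigma$. For $p\in\CC^d$ put
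\begin{align}
\label{zeta}
	\zeta_\beta(p)=\lim_{k\to\infty}\det\Big(\delta_{ij}+\frac{1}{\sigma_i}\sum_{a=1}^d p_a(\Gamma_a)_{ij}\Big)_{i,j\le k}.
\end{align}
We will see that this is a random entire function. For $w\in\CC^{d-1}$, let $\cZ(w)$ be the point process of zeros of $z\mapsto\zeta_1(z,w)$.

A random variable $\chi$, which may depend on $N$, is \emph{admissible} if $\E\chi=0$ and $\sup_N\E|\chi|^q<\infty$ for every $q$. Let $X[\chi]$ be the $N\times N$ matrix of independent copies of $\chi/\sqrt N$. Several matrices are always built from independent copies of the whole vector of variables. We fix $x\in(-1,1)$ and write $\cE[\chi]$ for the point process $\{\sqrt N(\lambda-x)\}$, where $\lambda$ runs over the eigenvalues of $X[\chi]$. Point processes converge in law for the vague topology, and $p\cdot q=\sum_a p_aq_a$.

\begin{theorem}
\label{thm1}
Let $\chi$ be real and admissible with $\E\chi^2=1$, and let $\theta_1,\dots,\theta_k$ be complex and admissible. Suppose that for some $w_1,\dots,w_k\in\CC^{d-1}$ and all $l,m$,
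\begin{align*}
	\sqrt N\,\E\theta_l\chi\to0,\qquad N(1-x^2)\E\theta_l\theta_m\to w_l\cdot w_m,\qquad N(1-x^2)\E\theta_l\bar\theta_m\to w_l\cdot\bar w_m .
\end{align*}
Then $(\cE[\chi+\theta_l])_{l\le k}$ converges jointly to $(\cZ(w_l))_{l\le k}$.
\end{theorem}

\begin{theorem}
\label{thm2}
Let $\chi,\theta$ be real, admissible and uncorrelated, with $\E\chi^2=1-\gamma^2$ and $\E\theta^2=\gamma^2\le1/2$. Suppose that $N\gamma^2\to\infty$, at any rate. Then
\begin{enumerate}
\item[(a)] $\cE[\chi+i\theta]$ converges to the infinite complex Ginibre process;
\item[(b)] $\cE[\chi+\theta]$ and $\cE[\chi-\theta]$ converge jointly to two independent copies of $\cZ(0)$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm3}
The process $\cZ(0)$ is the bulk limit of the real Ginibre ensemble at the real axis. For $s>0$ the crossover process $\cZ(is)$ has, at height $y=\im z$, the intensity
\begin{align}
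\label{density}
	\rho_s(y)=\frac1\pi+\frac{1}{2\sqrt{2\pi}}\,\partial_y\Big[\frac yr\,e^{2r^2}\erfc(\sqrt2\,r)\Big],\qquad r=\sqrt{y^2+s^2}.
\end{align}
\end{theorem}

The proof follows the usual three-step strategy, in the non-hermitian form of \cite{MO,OSMAN}, but treats the small gaussian component differently. We add the rows of the matrix in blocks and follow the kernels of the rows added so far. The idea of reducing a matrix to a few rows acting on the kernel of the others comes from \cite{TVS}. A related recursion for the complex Ginibre determinant is in \cite{KV}. For $\beta=2$, a hard edge determinant whose zeros form the Ginibre process appears in the work of Vianna \cite{VIANNA} on ratios of matrices.

The paper is organized as follows. Sec. 2 develops the method for gaussian noise with an external source. Sec. 3 connects it to matrices with independent entries and proves Theorems \ref{thm1} and \ref{thm2}. Sec. 4 works out three examples and proves Theorem \ref{thm3}.

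\section{Kernel method}

We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms, $\tr=N^{-1}\Tr$, and $s_1\le s_2\le\dots$ for singular values. A probability is \emph{overwhelming in $n$} if it is $1-O(n^{-A})$ for every $A$; by default $n=N$. For orthogonal projections of the same rank $n$ we put
\begin{align*}
	\cD(P,Q)=\tfrac12\|P-Q\|_2^2=n-\Tr PQ .
\end{align*}
This is the sum of the squared sines of the principal angles, so $\|P-Q\|^2\le\cD(P,Q)$. Holomorphic functions carry the topology of locally uniform convergence.

\subsection{Limiting determinant}

We use the bound of Szarek \cite{SZAREK} for an $n\times n$ gaussian matrix $G$ of either type:
\begin{align}
\label{szarek}
	\Prob\big(\sqrt n\,s_j(G)\le\epsilon j\big)\le(C\epsilon)^{j^2}.
\end{align}
It passes to the limit $\sigma_j$.

\begin{lemma}
\label{lem1}
The limit \eqref{zeta} exists almost surely, locally uniformly in $p$. Moreover, let $n\to\infty$ and let $K(p)=K_0+T(p)$ be deterministic matrices with $n$ columns, holomorphic on a fixed ball, with $K_0^\dagger K_0=1$ and $K_0^\dagger T(p)=0$. Suppose that, uniformly on the ball,
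\begin{align*}
	\|T(p)\|\to0,\qquad \Tr T(q)^\dagger T(p)\to p\cdot\bar q .
\end{align*}
For $\beta=1$ suppose also that $K_0$ is real and $\overline{T(p)}=T(\bar p)$. If $G$ is gaussian of type $\beta$ with $n$ rows, then $\det GK(p)/\det GK_0\to\zeta_\beta(p)$ in law as holomorphic functions.
\end{lemma}

\begin{proof}
Put $\Sigma=\mathrm{diag}(\sigma_j)$ and expand in principal minors,
\begin{align}
\label{minors}
	\det(1+\Sigma^{-1}B)=\sum_I\det B_I\prod_{i\in I}\sigma_i^{-1}.
\end{align}
If $B$ has independent centred rows, the terms are orthogonal for fixed $\Sigma$. For $B=\sum p_a\Gamma_a$ we have $\E|\det B_I|^2=|I|!\,|p|^{2|I|}$. Furthermore,
\begin{align}
\label{series}
	\sum_I|I|!\,r^{2|I|}\prod_{i\in I}\sigma_i^{-2}=\int_0^\infty e^{-v}\prod_j\Big(1+\frac{vr^2}{\sigma_j^2}\Big)dv .
\end{align}
By \eqref{szarek}, $\mathcal K=\sup_j j/\sigma_j$ is finite, and the product is at most $e^{\pi r\mathcal K\sqrt v}$. Given $\sigma$, the determinants in \eqref{zeta} therefore form an $L^2$-bounded martingale in the Bergman space of every ball. This proves the first claim.

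For the second, note that $GK_0$ is independent of $GT(\cdot)$. Write $\sqrt n\,GK_0=U\Sigma_nV^\dagger$, with $V$ Haar distributed and independent of $\Sigma_n$. The ratio has the law of $\det(1+\Sigma_n^{-1}B(p))$, where $B(p)=\sqrt n\,\tilde GT(p)V$ and $\tilde G$ is an independent copy of $G$. Given $V$, the rows of $B$ are i.i.d. gaussian with covariance $nV^\dagger T(q)^\dagger T(p)V$. The $(j,l)$ entry of this matrix has mean $\delta_{jl}\Tr T(q)^\dagger T(p)$ and variance $O(\|T(q)^\dagger T(p)\|_2^2)=o(1)$. The pseudo-covariance vanishes for $\beta=2$ and is obtained by conjugating $q$ for $\beta=1$. Hence every fixed corner of $B(p)$ converges to that of $\sum p_a\Gamma_a$.

For $|I|=k$, Maclaurin's inequality for the elementary symmetric functions $e_k$ gives
\begin{align*}
	\E|\det B_I|^2=k!\,n^k\binom nk^{-1}e_k(T^\dagger T)\le k!\,\|T\|_2^{2k}.
\end{align*}
So \eqref{szarek} and \eqref{series} make the remaining terms of \eqref{minors} small in probability in the Bergman norm, uniformly in $n$, once the corner is large.
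\end{proof}

\begin{lemma}
\label{lem2}
The law of $\zeta_1$ is invariant under $O(d)$. For $b\in\RR^d$, the functions $\zeta_1(b+p)/\zeta_1(b)$ and $e^{b\cdot p}\zeta_1(p)$ have the same law. There is a finite continuous function $F$ with
\begin{align}
\label{potential}
	\Phi(p):=\E\log|\zeta_1(p)|=\tfrac12|\re p|^2+F(|\im p|).
\end{align}
In particular, for each $w$, almost surely $\zeta_1(\cdot,w)\not\equiv0$.
\end{lemma}

\begin{proof}
Rotation invariance is clear from \eqref{zeta}. For independent real gaussian $n\times n$ matrices $G_a$, the polynomial $D(q)=\det\sum_{a=0}^dq_aG_a$ is homogeneous of degree $n$ and its law is invariant under $O(d+1)$. By Lemma \ref{lem1}, $f_n(p)=D(\sqrt n,p)/D(\sqrt n,0)$ converges to $\zeta_1$. Rotating $(\sqrt n,b)$ onto the zeroth axis gives
\begin{align*}
	\frac{f_n(b+p)}{f_n(b)}\overset{\mathrm{law}}{=}\Big(1+\frac{b\cdot p}{n+|b|^2}\Big)^nf_n(p+o(1)).
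\end{align*}
At $p=-b$ this shows that $1/f_n(b)$ is tight. Thus $\zeta_1(b)\neq0$ almost surely, and we may pass to the limit.

The logarithm of \eqref{series} is at most $C_r(1+\log^+\sigma_1^{-1}+\sup_{j\ge2}j^2/\sigma_j^2)$, which is integrable by \eqref{szarek}. By Jensen's inequality, $\log^+\sup|\zeta_1|$ over any ball is integrable. The translation rule at $p=-b$ now gives $\Phi(b)=|b|^2/2$, and at imaginary $p$ it gives \eqref{potential}. Finally, $\Phi(z,0)$ is subharmonic and vanishes at $z=0$. Subtracting $\frac12\re z^2$ leaves the subharmonic function $F(|y|)+y^2/2$ of $y=\im z$ alone, which must be finite and convex.
\end{proof}

\subsection{Gaussian noise with an external source}

Let $\tau=N^{-\omega}$ with $\omega>0$ fixed. For deterministic $N\times N$ matrices $Y_0,M_1,\dots,M_d$ we study
\begin{align*}
	Y(p)=Y_0+\sqrt{\tau/N}\,G+M(p)/\sqrt N,\qquad M(p)=\sum_ap_aM_a .
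\end{align*}
Put $H=(Y_0Y_0^\dagger+u)^{-1}$ and $\tilde H=(Y_0^\dagger Y_0+u)^{-1}$. We assume:
\begin{enumerate}
\item[(A)] $\|Y_0\|$ and $\|M_a\|$ are bounded, and $s_j(Y_0)\le N^{\omega}j/N$ for all $j$;
\item[(B)] $\tau\,\tr H=1$ for some $u\asymp\tau^2$, which we fix from now on;
\item[(C)] $\cQ(M(p))\to|p|^2$ for every $p\in\CC^d$, where
\begin{align*}
	\cQ(M)=u\,\tr M^\dagger HM\tilde H+\frac{|\tr M^\dagger H^2Y_0|^2}{\tr H^2}.
\end{align*}
\end{enumerate}
The number $\cQ(1)$ is the scale factor of \cite{MO,OSMAN}. We write $D_N\Rightarrow\zeta$ if on every ball there are random zero-free holomorphic functions $c_N$ such that $D_N/c_N\to\zeta$ in law.

\begin{proposition}
\label{prop}
There are absolute constants $\omega_0,C_0>0$ such that the following holds for $\omega\le\omega_0$ under (A)--(C).
\begin{enumerate}
\item[(i)] Let $G$ be gaussian of type $\beta$, with $Y_0,M_a$ real if $\beta=1$. Then $\det Y\Rightarrow\zeta_\beta$.
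\item[(ii)] Let $Y_0,M_a$ be real. Let $Y_\pm$ correspond to $G=G_1\pm\lambda G_2$, where $G_1,G_2$ are independent of type $1$, $|\lambda|\le N^{-C_0\omega}$ and $N\tau|\lambda|^2\to\infty$. For imaginary $\lambda$ we have $\det Y_+\Rightarrow\zeta_2$. For real $\lambda$ the two determinants converge jointly, in the same sense, to independent copies of $\zeta_1$.
\end{enumerate}
\end{proposition}

Multiplying on the left by an orthogonal matrix (unitary if $\beta=2$), we may assume that the rows of $Y_0$ are orthogonal and that the $j$-th has length $s_j(Y_0)$. Let $P_n(p)$ be the projection onto the common kernel of the rows of $Y(p)$ with index greater than $n$. We start at
\begin{align*}
	n_0=\lceil N^{1-100\omega}\rceil
\end{align*}
and let $n$ decrease. A hat denotes deletion of the first $n_0$ rows. The constants in exponents $O(\omega)$ are absolute.

\begin{lemma}
\label{lem3}
In the setting of (i), put $Z=\hat Y(0)$, $W=(ZZ^\dagger)^{-1}$ and $P=1-Z^\dagger WZ$. Let $v$ be a deterministic unit vector and $M$ a bounded deterministic matrix. With overwhelming probability, $\|W\|\le N^{O(\omega)}$ and $\|Pv\|^2\le N^{-90\omega}$. Moreover, $\tr\hat M^\dagger W\hat MP-\cQ(M)\to0$ in probability.
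\end{lemma}

\begin{proof}
Adding a deterministic matrix $A$ of the same type stochastically increases the singular values of a gaussian matrix \cite{PO}. Indeed, the likelihood ratio of the singular values $S$ is proportional to the Haar average of $\exp(\beta\,\re\Tr A^\dagger USV)$. This is even and convex in each $s_j$, hence increasing, and the FKG inequality applies to the ordered Laguerre density. The standard bound $\E s_1(\hat G)^{-q}\le C_q(\sqrt N/n_0)^q$ for rectangular gaussian matrices therefore shows that every $L^q$ norm of $\|W\|$ is $O(N^{201\omega})$.

Consider
\begin{align*}
	\cG=\begin{pmatrix}0&Z\\Z^\dagger&-1\end{pmatrix}^{-1}=\begin{pmatrix}W&WZ\\Z^\dagger W&-P\end{pmatrix},\qquad \mathcal B=\begin{pmatrix}0&\hat M\\0&0\end{pmatrix},\qquad\mathcal X=\cG\mathcal B\cG .
\end{align*}
By the gaussian Poincar\'e inequality in $L^q$, normalized traces of $\cG$ and $\mathcal X$ against bounded matrices fluctuate by $N^{-1+O(\omega)}$, and $v^\dagger Pv$ by $N^{-1/2+O(\omega)}$. The covariance operator of the noise in $\cG^{-1}$ is $\mathcal S(A)=\tau\,\mathrm{diag}(\tr A_{22},\tr A_{11})$, up to transposed blocks of norm $O(\|A\|/N)$ when $\beta=1$. We integrate by parts in $\cG^{-1}\cG=1$ and in $\cG^{-1}\mathcal X=\mathcal B\cG$. Up to errors of norm $N^{-1+O(\omega)}$, this gives
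\begin{align}
\label{dyson}
	\E\cG\approx\cM,\qquad\E\mathcal X\approx\cM\big(\mathcal B+\mathcal S(\E\mathcal X)\big)\cM,\qquad
	\cM=\begin{pmatrix}a&\hat Y_0\\\hat Y_0^\dagger&-b\end{pmatrix}^{-1}=\begin{pmatrix}bH_1&H_1\hat Y_0\\\hat Y_0^\dagger H_1&-a\tilde H_1\end{pmatrix}.
\end{align}
Here $a=\tau n_0/N$ and $b=1+\tau\E\,\tr W$, while $H_1,\tilde H_1$ are $H,\tilde H$ with $(Y_0,u)$ replaced by $(\hat Y_0,ab)$. We used $\|\cM\|\le N^{O(\omega)}$.

Since $\tr P=n_0/N$, the first relation gives $\tau\,\tr\tilde H_1\approx1$. For $u'\in[u/2,2u]$, deleting $n_0$ rows changes $\tr(Y_0^\dagger Y_0+u')^{-1}$ by $O(n_0/(Nu))$, and this function of $u'$ has slope at most $-c\tau^{-2}$. By monotonicity and (B), $ab=u+O(N^{-100\omega})$. Hence $\|\E P\|=O(a/u)=O(N^{-99\omega})$, which proves the bound on $Pv$.

The block $\mathcal X_{22}=-Z^\dagger W\hat MP$ is traceless, so $\mathcal S(\E\mathcal X)=\mathrm{diag}(0,\xi)$ for a scalar $\xi$. The trace of the $(2,2)$ block of the second relation in \eqref{dyson} gives $a\xi\approx\tr\hat Y_0^\dagger H_1^2\hat M/\tr\tilde H_1^2$. Its $(1,2)$ block reads
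\begin{align*}
	\E W\hat MP\approx ab\,H_1\hat M\tilde H_1+a\xi\,H_1^2\hat Y_0 .
\end{align*}
Take the trace against $\hat M^\dagger$. Restoring the deleted rows and replacing $ab$ by $u$ costs $O(N^{-100\omega}u^{-7})=o(1)$ and gives $\cQ(M)$.
\end{proof}

Let $P[A]$ project onto $\ker(Z+\hat A)$. Its differential at $A=0$ is $-Z^\dagger W\hat AP$ plus the adjoint, and these two terms are orthogonal. If $C_0$ is large, its second derivative is $N^{O(\omega)}$ for $\|A\|=O(N^{-C_0\omega})$. For such $A,A'$, and $C_0$ large enough, we get $\|P[A]-P\|\le N^{-100\omega}$ and
\begin{align*}
	\cD(P[A],P[A'])^{1/2}=\|Z^\dagger W(\hat A-\hat A')P\|_2+O\big(N^{-100\omega}\sqrt N\,\|A-A'\|\big).
\end{align*}
We take $A=M(p)/\sqrt N$. In case (ii) we build $Z$ from $G_1$ and add $\pm\lambda\sqrt{\tau/N}\,G_2$ to $A$. Lemma \ref{lem3} and (C) give, with probability $1-o(1)$ and uniformly for bounded $p,q$,
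\begin{align}
\label{start}
	\cD(P_{n_0}(p),P_{n_0}(q))=|p-q|^2+o(1),\qquad \max_j\,\tau^{-1}\|e_j^\dagger M(p)P_{n_0}(p)\|^2\le N^{-\omega}.
\end{align}
In case (ii) this holds for each sign. In that case we also apply Lemma \ref{lem3} to $M=G_2/\sqrt N$, conditionally on $G_2$. Chebyshev's inequality gives $\cQ(M)\ge u(\tr H)^2-o(1)\ge c$, so that
\begin{align}
\label{far}
	\cD(P^+_{n_0}(p),P^-_{n_0}(q))\ge cN\tau|\lambda|^2\to\infty .
\end{align}

\subsection{Adding a block of rows}

For large $n$ put
\begin{align*}
	m=\lceil n^{1-\omega}\rceil,\qquad h=m/n,\qquad\varepsilon=n^{-\omega/4}.
\end{align*}
Let $P,Q$ be projections of rank $n$ in $\CC^N$, and consider the $m\times N$ matrices
\begin{align*}
	R=G+\Lambda+J,\qquad S=\tilde G+\Lambda+\tilde J .
\end{align*}
The pairs $(G_{ij},\tilde G_{ij})$ are i.i.d. and centred, with jointly gaussian real and imaginary parts. They satisfy $\E|G_{ij}|^2=\E|\tilde G_{ij}|^2=1$ and $\E\bar G_{ij}\tilde G_{ij}=\kappa\in[0,1]$. No condition is put on $\E G_{ij}^2$. The other matrices are deterministic and, for some $\nu\le1$,
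\begin{align}
\label{means}
	\|\Lambda\|^2\le\varepsilon^2m,\qquad\|JP\|_2^2\le\nu m,\qquad\|\tilde JQ\|_2^2\le\nu m .
\end{align}
Let $P'$ project onto $\mathrm{ran}P\cap\ker R$ and $Q'$ onto $\mathrm{ran}\,Q\cap\ker S$.

\begin{lemma}
\label{lem4}
With probability overwhelming in $n$, uniformly in $N$ and the data, the $m$ singular values of $RP$ and of $SQ$ are $\sqrt n(1+O(\varepsilon))$, and the overlaps $\phi=\Tr PQ/n$ and $\phi'=\Tr P'Q'/(n-m)$ satisfy
\begin{align}
\label{step}
	\phi'=\phi-(1+O(\varepsilon))\,h\,\phi(1-\kappa^2\phi)+O\Big(\frac{h\nu}{n\varepsilon}\Big).
\end{align}
\end{lemma}

\begin{proof}
The Hanson--Wright inequality and a net in $\CC^m$ give $\|GPG^\dagger-n\|=O(\sqrt{nm})$, and likewise for $\tilde G,Q$. With \eqref{means} this proves the first claim. Introduce the isometries
\begin{align*}
	U=PR^\dagger(RPR^\dagger)^{-1/2},\qquad V=QS^\dagger(SQS^\dagger)^{-1/2}.
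\end{align*}
Then $P'=P-UU^\dagger$ and $Q'=Q-VV^\dagger$, so
\begin{align}
\label{exact}
	\Tr P'Q'=n\phi-\|PV\|_2^2-\|Q'U\|_2^2 .
\end{align}
By hypercontractivity, a gaussian polynomial of degree at most four is, with overwhelming probability, at most $n^{\omega/4}$ times its $L^1$ norm. In particular, for a matrix with $m$ i.i.d. centred gaussian columns, $\|\cdot\|_2^2$ equals its mean times $1+O(\varepsilon)$. Together with \eqref{means}, this gives for $A=P$ and $A=1-P$
\begin{align*}
	\|AV\|_2^2=(1+O(\varepsilon))\,h\|AQ\|_2^2+O(h\nu/\varepsilon).
\end{align*}
The two left sides add up to $m$. Put $\psi=\phi(1-\kappa^2\phi)$, so that $\min(\phi,1-\phi)\le2\psi$. Using the better of the two estimates,
\begin{align}
\label{first}
	\|PV\|_2^2=m\phi+O(\varepsilon m\psi+h\nu/\varepsilon).
\end{align}

Since $Q'S^\dagger=0$, we have $Q'PR^\dagger=Q'Q(PR^\dagger-\kappa\phi S^\dagger)$. The gaussian part of $Q(PR^\dagger-\kappa\phi S^\dagger)$ is $D=Q(PG^\dagger-\kappa\phi\tilde G^\dagger)$. Each of its columns has mean square norm $n\psi$, so $\|D\|_2^2=(1+O(\varepsilon))mn\psi$. The deterministic part has Hilbert--Schmidt norm at most $\varepsilon\sqrt{mn\psi}+2\sqrt{\nu m}$, because
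\begin{align*}
	\|Q(P-\kappa\phi)\|_2^2=n\phi\big(1-\phi+(1-\kappa)^2\phi\big)\le n\psi .
\end{align*}

It remains to compare $Q'D$ with $D$. Every entry of $\tilde GD$ is centred; on the diagonal the mean is $\kappa\Tr QP-\kappa\phi\Tr Q=0$. By Wick's formula, the variance of an entry is the sum of two pairings. One equals $n\psi$. The other is at most $\sum_{k,l}|\E\tilde G_{ik}\bar D_{lj}|^2\le n\psi$, by Bessel's inequality. Hence $\|\tilde GD\|_2^2\le2n^{\omega/4}m^2n\psi$, and
\begin{align*}
	\|D\|_2^2-\|Q'D\|_2^2=\|V^\dagger D\|_2^2\le\frac Cn\big(\|\tilde GD\|_2^2+m\|D\|_2^2\big)=O(\varepsilon mn\psi).
\end{align*}
We conclude that
\begin{align*}
	\|Q'U\|_2^2=(1+O(\varepsilon))\,n^{-1}\|Q'PR^\dagger\|_2^2=(1+O(\varepsilon))m\psi+O(h\nu/\varepsilon).
\end{align*}
Insert this and \eqref{first} into \eqref{exact} and divide by $n-m$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

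Fix a radius $r$ and a large constant $n_*$. Starting from $n_0$, we pass from $n$ to $n'=n-m$ until $n\in[n_*,2n_*]$. We let $N\to\infty$ first and $n_*\to\infty$ afterwards.

At each step we condition on the earlier rows and rescale rows $n'+1,\dots,n$ so that their noise has unit variance. They take the form $R(p)=G+\Lambda+J(p)$, where $\Lambda$ comes from $Y_0$ and $J(p)$ from $M(p)$. By (A),
\begin{align}
\label{lambda}
	\|\Lambda\|^2\le N\tau^{-1}s_n(Y_0)^2\le N^{3\omega}n^2/N\le\varepsilon^2m .
\end{align}
Since $P_n(p)\le P_{n_0}(p)$, the bound \eqref{start} gives the rest of \eqref{means} with $\nu=N^{-\omega}\le\varepsilon^4$. For two projections $P_n(p),P_n(q)$ at bounded distance, \eqref{step} with $\kappa=1$ becomes
\begin{align}
\label{conserved}
	\cD(P_{n'}(p),P_{n'}(q))=\cD(P_n(p),P_n(q))+O(h\varepsilon).
\end{align}
The sum of $h\varepsilon$ over all steps is $O(n_*^{-\omega/4})$.

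\emph{Uniformity in $p$.} Let $\mathbb B_n$ be the closed ball of radius $r+1-1/n$. Call level $n$ \emph{$\delta$-good} if, for all $p,q\in\mathbb B_n$, the rank of $P_n(p)$ is $n$ and
\begin{align*}
	\big|\cD(P_n(p),P_n(q))-|p-q|^2\big|\le\delta .
\end{align*}
We claim that if level $n$ is $\delta$-good with $\delta\le1/8$, then level $n'$ is $(\delta+Ch\varepsilon)$-good with probability overwhelming in $n$.

Apply Lemma \ref{lem4} to all pairs in an $n^{-20}$-net of $\mathbb B_{n'}$. Let $p$ be a net point and $K_0$ an orthonormal basis of $\mathrm{ran}P_n(p)$. For $|q-p|\le n^{-2}$ we have $q\in\mathbb B_n$ and $\cD(P_n(p),P_n(q))\le1/4$. So $\mathrm{ran}P_n(q)$ has a basis $K(q)=K_0+T(q)$ with $K_0^\dagger T(q)=0$ and $\|T(q)\|_2\le1$. This basis is holomorphic in $q$, as it solves an invertible linear system with holomorphic coefficients.

The function $R(q)K(q)$ is also holomorphic, and every $L^k$ norm of $\|R(q)K(q)\|_2$ is $O(n)$. By the Cauchy estimate in its averaged form, the gradients of $K$ and $RK$ are at most $n^4$ on $|q-p|\le n^{-2}/2$, with overwhelming probability. The singular values of $R(p)K_0$ exceed $1$. For $|q-p|\le n^{-20}$, the matrix $R(q)K(q)$ therefore has full rank and $\|P_{n'}(q)-P_{n'}(p)\|_2=O(n^{-10})$. Together with \eqref{conserved}, this proves the claim.

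By \eqref{start}, the last level is thus $\delta$-good with $\delta=Cn_*^{-\omega/4}$, with probability $1-O(1/n_*)-o(1)$. We work on this event and drop the index $n$.

\emph{Shape of the kernel.} Let $A=\frac12(P(p)+P(-p))$ and $B=\frac12(P(p)-P(-p))$. The parallelogram law gives
\begin{align*}
	\|A-P(0)\|_2^2=\cD(P(p),P(0))+\cD(P(-p),P(0))-\tfrac12\cD(P(p),P(-p))\le3\delta .
\end{align*}
Since $B^2=A-A^2$ and $P(0)$ is a projection, $\|B\|^2\le3\|A-P(0)\|$. Hence $\|P(p)-P(0)\|=O(\delta^{1/4})$ on the whole ball. There is therefore a single holomorphic basis $K(p)=K_0+T(p)$ over $\mathrm{ran}P(0)$, with $\|T\|=O(\delta^{1/4})$ and $\|T\|_2=O(1)$. In the Hilbert--Schmidt norm,
\begin{align*}
	P(p)-P(0)=T(p)K_0^\dagger+K_0T(p)^\dagger+O(\delta^{1/4}).
\end{align*}
It follows that $\|T(p)-T(q)\|_2^2=|p-q|^2+O(\delta^{1/4})$. So the real part of $\Tr T(q)^\dagger T(p)-p\cdot\bar q$ is $O(\delta^{1/4})$. This function is holomorphic in $p$ and vanishes at $p=0$, so it is itself $O(\delta^{1/4})$ for $|p|,|q|\le r$. If the data and the noise are real, we choose $K_0$ real, and then $\overline{T(p)}=T(\bar p)$. The hypotheses of Lemma \ref{lem1} thus hold as $n_*\to\infty$.

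\emph{Last rows.} Let $R(p)$ now denote the remaining $n$ rescaled rows, and complete $K_0$ to a unitary matrix $(K_0,K_0^\perp)$. The matrix $(K(p),K_0^\perp)$ has constant determinant, and multiplying by it makes $Y(p)$ block triangular. Therefore
\begin{align*}
	\det Y(p)=c(p)\det R(p)K(p).
\end{align*}
The factor $c$ is holomorphic. It has no zeros, because $\mathrm{ran}P(p)\cap\mathrm{ran}K_0^\perp=0$. For fixed $n_*$, \eqref{start} and \eqref{lambda} give $(\Lambda+J(p))K(p)\to0$ uniformly as $N\to\infty$. So $\det R(p)K(p)/\det GK_0$ differs from $\det GK(p)/\det GK_0$ by $o(1)$ in probability. Lemma \ref{lem1}, applied conditionally on the earlier rows, proves (i) when we let $n_*$ grow slowly enough with $N$.

\emph{Part (ii).} Everything above, except the last use of Lemma \ref{lem1}, applies to each sign. Fix $p,q$ and use Lemma \ref{lem4} for the pair $P_n^+(p),P_n^-(q)$, with $\kappa=(1-|\lambda|^2)/(1+|\lambda|^2)$. It gives
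\begin{align}
\label{ineq}
	\phi'\le\phi-(1-C\varepsilon)h\phi(1-\phi)+Ch\nu/(n\varepsilon),
\end{align}
and the right side increases with $\phi$.

Fix $\Theta\ge2$ and suppose that $\phi\le\phi_0=n/(n+\vartheta)$ with $\vartheta\in[\Theta/2,\Theta]$. We have $\phi_0(1-\phi_0)\ge1/(4n\Theta)$ and $\nu/\varepsilon^2\le N^{-\omega/2}$. For large $N$ the last term of \eqref{ineq} can thus be absorbed, and $\phi'\le\phi_0-k\phi_0(1-\phi_0)$ with $k=(1-C'\varepsilon)h$. Consequently,
\begin{align*}
	n'\,\frac{1-\phi'}{\phi'}\ge(1-h)(1+k)\vartheta\ge(1-C''h\varepsilon)\vartheta .
\end{align*}
The constants do not depend on $\Theta$. By \eqref{far} the induction starts with $\vartheta=\Theta$, and for large $n_*$ it ends with $\vartheta\ge\Theta/2$. At the last level,
\begin{align}
\label{orth}
	\Tr P^+(p)P^-(q)\le8n_*^2/\Theta
\end{align}
with probability $1-O(1/n_*)-o(1)$, uniformly in $p,q$.

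Now let $\Theta$ grow slowly with $N$. By Markov's inequality, with probability $1-O(1/n_*)-o(1)$ the bound \eqref{orth} holds for at least half of the pairs $(p,q)$, by volume. The kernel $K_-(q)^\dagger K_+(p)$ is a bounded holomorphic function of $(p,\bar q)$, and its squared norm is $O(\Tr P^+(p)P^-(q))$. On this event each of its subsequential limits vanishes on a set of positive volume. Hence it tends to zero locally uniformly.

Let $G_\pm$ be the normalized noise in the last rows. Up to the factor $\kappa$, this kernel is the cross-covariance of the rows of $G_+K_+$ and $G_-K_-$. For real $\lambda$ these gaussian functions are therefore asymptotically independent. For imaginary $\lambda$ we have $G_-=\bar G_+$ and may take $K_-(q)=\overline{K_+(\bar q)}$, so the pseudo-covariance of $G_+K_+$ tends to zero. The law of a centred gaussian holomorphic function depends continuously on its covariance and pseudo-covariance, and for fixed $n_*$ these range over a normal family. We may thus replace $G_\pm$ by independent matrices of type $1$ in the first case, and $G_+$ by a matrix of type $2$ in the second. Lemma \ref{lem1} finishes the proof. \qed

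\subsection{Comments and resume}

For $\kappa=1$, the recursion \eqref{step} is an Euler scheme for $n\,d\phi/dn=\phi(1-\phi)$, which conserves $n(1-\phi)/\phi$. It does not see whether the noise is real or complex. The symmetry class enters only through the distance between a kernel and its complex conjugate. The argument has four steps:
\begin{enumerate}
	\item delete the rows along which the source is smallest,
	\item compute the distances between kernels by first-order perturbation theory,
	\item restore all but a bounded number of rows, which nearly preserves the distances,
	\item recognize the determinant of the remaining rows as \eqref{zeta}.
\end{enumerate}

\section{Relation to matrices with independent entries}

We use the local law of Alt, Erd\H{o}s and Kr\"uger \cite[Theorem 5.2]{AEK}. Let $\sqrt NX$ have independent centred entries with unit variance and uniformly bounded moments. No density is required, and there is no condition on $\E X_{ij}^2$. For $|z|\le1-c$, let $\mu>0$ solve $\mu\,((\eta+\mu)^2+|z|^2)=\eta+\mu$. It is smooth in $(z,\eta)$ up to $\eta=0$, where $\mu=\sqrt{1-|z|^2}$. Put $Y=X-z$ and $H=(YY^\dagger+\eta^2)^{-1}$, and in this section let
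\begin{align*}
	\cG=\begin{pmatrix}-i\eta&Y\\Y^\dagger&-i\eta\end{pmatrix}^{-1},\qquad\cM=\begin{pmatrix}i\mu&-\frac{z\mu}{\eta+\mu}\\-\frac{\bar z\mu}{\eta+\mu}&i\mu\end{pmatrix}.
\end{align*}
For every $\epsilon>0$, with overwhelming probability and uniformly in $z$ and $\eta\in[N^{-1+\epsilon},1]$,
\begin{align}
\label{law}
	\max_{a,b}|\cG_{ab}-\cM_{ab}|\le\frac{N^\epsilon}{\sqrt{N\eta}},\qquad|\eta\,\tr H-\mu|\le\frac{N^\epsilon}{N\eta}.
\end{align}
Since $\eta\,\im\cG_{aa}$ increases with $\eta$ and $|\partial_\eta\cG_{ab}|\le\eta^{-1}\max_c\im\cG_{cc}$, we also have
\begin{align}
\label{below}
	\max_{a,b}|\cG_{ab}|\le\frac{CN^{\epsilon}}{N\eta},\qquad\eta^2\Tr H\le CN^{\epsilon}\qquad\text{for }\eta\le N^{-1+\epsilon}.
\end{align}
A common variance $1+o(1)$ is handled by rescaling $X$, which we do without further mention.

\begin{lemma}
\label{lem5}
Let $Y_0=X[\chi]-x$, where $\chi$ is admissible and $\E|\chi|^2\to1$. Let $M_1=-1$ and $M_a=B_a/\sqrt{N(1-x^2)}$ for $a\ge2$, where the $B_a$ are gaussian of type $1$, independent of each other and of $Y_0$. If $\omega_0$ is small enough and $\omega\le\omega_0$, then (A)--(C) hold on events of probability $1-o(1)$.
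\end{lemma}

\begin{proof}
The norm bounds are standard. By \eqref{law}, $\sum_j\eta^2/(s_j^2+\eta^2)\asymp N\eta$ for $N^{-1+\omega/2}\le\eta\le1$. The upper bound gives $\#\{s_j\le\eta\}\le CN\eta$, so the values $s_j>K\eta$ contribute $O(N\eta/K)$ to the sum. For a large constant $K$, the lower bound then gives $\#\{s_j\le K\eta\}\ge cN\eta$. This proves (A). The same law gives (B), with $\sqrt u=\eta=\tau(\sqrt{1-x^2}+o(1))$.

For $\eta\asymp\tau$, \eqref{law} gives $\tr H=\mu/\eta$ and $\tr HY=-z\mu/(\eta+\mu)$ up to $O(N^{-1/3})$. All second derivatives in $(z,\eta)$ are $N^{O(\omega)}$. Taking finite differences, we may therefore differentiate these relations once, with error $o(1)$:
\begin{align*}
	u\,\tr H\tilde H=-\partial_z\tr HY=1+o(1),\qquad\tr H^2Y=\partial_{\bar z}\tr H=O(\eta^{-1}),\qquad\tr H^2=-\frac{\partial_\eta\tr H}{2\eta}\asymp\eta^{-3}.
\end{align*}
Thus $\cQ(M_1)\to1$. For $a,b\ge2$, Chebyshev's inequality gives
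\begin{align*}
	u\,\tr M_a^\dagger HM_b\tilde H=\delta_{ab}\frac{u(\tr H)^2}{1-x^2}+o(1)=\delta_{ab}+o(1).
\end{align*}
The traces in $\cQ(M(p))$ that are linear in some $B_a$ are $N^{-1+O(\omega)}$ in probability. This proves (C).
\end{proof}

The next lemma removes the gaussian component. It follows the comparison of logarithmic determinants in \cite{TV}, with the distance argument of \cite{RV} for the smallest singular value. The treatment of third moments is a form of the unmatched index cancellation, see for example \cite{SX}.

\begin{lemma}
\label{lem6}
Let $(\chi_l)_{l\le k}$ and $(\tilde\chi_l)_{l\le k}$ be vectors of admissible variables with the same covariance as real vectors. Suppose that $\E|\chi_l|^2\to1$ and $\E|\chi_l-\tilde\chi_l|^2\le N^{-2c}$ for a fixed $c>0$. If $(\cE[\tilde\chi_l])_l$ converges jointly, then $(\cE[\chi_l])_l$ has the same limit.
\end{lemma}

\begin{proof}
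Let $\delta>0$ be small and $\epsilon=\delta/10$. For any one of the matrices put $Y=X-x-z/\sqrt N$, where $z$ now lies in a fixed disc, and let $\cL_\eta(z)=\frac12\Tr\log(YY^\dagger+\eta^2)$. The sum of $f\in C_c^\infty$ over the rescaled eigenvalues is $\frac1{2\pi}\int\Delta f\,\cL_0\,d^2z$.

\emph{Smallest singular value.} We first show that, for each $z$,
\begin{align}
\label{least}
	\Prob\big(s_1(Y)\le N^{-1-\delta}\big)\le CN^{\epsilon-\delta}.
\end{align}
Let $y_j$ be the rows of $Y$. Let $v_j$ be a unit vector annihilated by all rows except possibly $y_j$, chosen as a function of those rows. On the event in \eqref{least}, the bound \eqref{below} shows that the left singular vector for $s_1$ has squared coordinates $O(N^{\epsilon-1})$. So at least $c'N^{1-\epsilon}$ of them exceed $1/(2N)$. For each such index $j$,
\begin{align*}
	\|Yv_j\|=|y_jv_j|\le\sqrt{2N}\,s_1\le\sqrt2\,N^{-1/2-\delta}.
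\end{align*}
The Cauchy--Schwarz inequality and \eqref{law} at $\eta=N^{-1/2}$ then give
\begin{align*}
	|v_j(i)|^2\le[(Y^\dagger Y+\eta^2)^{-1}]_{ii}\,(\|Yv_j\|^2+\eta^2)=O(N^{-1/2}).
\end{align*}
Given the other rows, the real or the imaginary part of $\sqrt Ny_jv_j$ has variance at least $1/2$. By the Berry--Esseen theorem, the last two displayed bounds hold together with probability $O(N^{-\delta}+N^{-1/4})$ for a fixed $j$. Markov's inequality for the number of such $j$ proves \eqref{least}.

\emph{Regularization.} Set $\eta=N^{-1-2\delta}$. Where $s_1>N^{-1-\delta}$, \eqref{below} gives $0\le\cL_\eta-\cL_0\le CN^{\epsilon-2\delta}$. By \eqref{least}, the other values of $z$ have area at most $N^{-\delta/2}$ with probability $1-o(1)$. Integrating \eqref{law} and \eqref{below} gives
\begin{align*}
	\cL_\eta=\cL_1-N\int_\eta^1\mu\,d\eta'+O(N^{2\epsilon}).
\end{align*}
The first two terms have bounded second derivatives in the rescaled variable $z$. So $\cL_\eta$ is within $O(N^{2\epsilon})$ of an affine function $\ell$. The subharmonic function $\cL_0-\ell$ is at most $CN^{2\epsilon}$. With probability $1-o(1)$ it is at least $-CN^{2\epsilon}$ at $z=0$. By the Riesz decomposition, its $L^2$ norm on a smaller disc is $O(N^{2\epsilon})$. The Cauchy--Schwarz inequality on the exceptional set now gives $\int|\cL_\eta-\cL_0|\to0$ in probability on that disc.

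\emph{Replacement of entries.} It remains to compare $\E\Psi$, where $\Psi$ is a smooth function, with bounded derivatives, of the integrals $\int\Delta f_l\,\cL_\eta$ for the $k$ matrices. We replace the vectors of entries one position $(i,j)$ at a time. By \eqref{below}, the derivatives of $\Psi$ of order at most six in the matrix entries are $O(N^{C\delta})$ with overwhelming probability, for every intermediate ensemble. By the resolvent expansion, this remains true when the entries at two positions are changed by at most $N^{-1/2+\delta}$. The derivatives are always $O(N^C)$.

Expand to fourth order around the family $X^0$ in which position $(i,j)$ is zero. The first two moments agree, and the third and fourth differ by $O(N^{-c})$. One replacement therefore costs at most a constant times
\begin{align*}
	N^{-c-3/2}\max|\E\partial^3_{ij}\Psi(X^0)|+N^{-c-2+C\delta}+N^{-5/2+C\delta},
\end{align*}
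where $\partial_{ij}^3$ is any third derivative in the real coordinates at that position. The diagonal positions contribute $O(N^{-1/2+C\delta})$ in total.

For $i\ne j$, let $O$ be the reflection of the $i$-th coordinate. Conjugating all matrices by $O$ preserves $\Psi$, so $\partial^3_{ij}\Psi(OX^0O)=-\partial^3_{ij}\Psi(X^0)$. But $OX^0O$ arises from $X^0$ by changing signs at fewer than $2N$ positions, and each change preserves the first two moments. A second replacement argument, to second order, gives
\begin{align*}
	2|\E\partial^3_{ij}\Psi(X^0)|=O(N\cdot N^{-3/2+C\delta}).
\end{align*}
The total cost is $O(N^{C\delta}(N^{-c}+N^{-1/2}))$, which tends to zero for small $\delta$.
\end{proof}

Below, $g,g',g_2,\dots,g_d$ are independent real standard gaussian variables, independent of everything else. Proposition \ref{prop} is applied conditionally on the data of Lemma \ref{lem5}.

\begin{proof}[Proof of Theorem \ref{thm1}]
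Put $c_l=\E\theta_l\chi=o(N^{-1/2})$, so that $\theta_l-c_l\chi$ is uncorrelated with $\chi$. Padding the $w_l$ with zeros, we may assume $d>2k$. By continuity of the matrix square root, there are $w_l^N\to w_l$ for which the variables
\begin{align*}
	\tilde\chi_l=(1+c_l)\big(\sqrt{1-\tau}\,\chi+\sqrt\tau\,g\big)+\frac{w_l^N\cdot(g_2,\dots,g_d)}{\sqrt{N(1-x^2)}},\qquad\tau=N^{-\omega_0},
\end{align*}
have exactly the real covariance of the $\chi+\theta_l$. By Lemma \ref{lem6} it suffices to treat them. With $Y_0=X[\sqrt{1-\tau}\chi]-x$ we have
\begin{align*}
	X[\tilde\chi_l]-x-z/\sqrt N=(1+c_l)\,Y\big(z+o(1),w_l+o(1)\big),
\end{align*}
locally uniformly in $z$. Proposition \ref{prop}(i) gives $\det Y\Rightarrow\zeta_1$. By Lemma \ref{lem2}, none of the functions $\zeta_1(\cdot,w_l)$ vanishes identically. Hurwitz's theorem gives the joint convergence of the zeros.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
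Take $d=1$ and $c=\omega_0/3$. Passing to subsequences, we distinguish two cases. In both, we replace $(\chi,\theta)$ by a pair $(\tilde\chi,\tilde\theta)$ allowed by Lemma \ref{lem6}.

If $\gamma\ge N^{-c}$, take $\omega=\omega_0$ and
\begin{align*}
	\tilde\chi=\Big(1-\frac{\tau}{2-2\gamma^2}\Big)^{1/2}\chi+\sqrt{\tau/2}\,g,\qquad\tilde\theta=\Big(1-\frac{\tau}{2\gamma^2}\Big)^{1/2}\theta+\sqrt{\tau/2}\,g'.
\end{align*}
Then $\tilde\chi+i\tilde\theta$ contains circular noise of variance $\tau$, and $\tilde\chi\pm\tilde\theta$ contain independent real noises of variance $\tau$. Proposition \ref{prop}(i) applies. The two real matrices are conditionally independent and their conditional limits are deterministic laws, so the limits are independent.

If $\gamma<N^{-c}$, take $\omega=c/(C_0+1)$ and
\begin{align*}
	\tilde\chi=\Big(1-\frac{\tau}{1-\gamma^2}\Big)^{1/2}\chi+\sqrt\tau\,g,\qquad\tilde\theta=\gamma g'.
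\end{align*}
Proposition \ref{prop}(ii) applies with $|\lambda|=\gamma/\sqrt\tau$.

This proves (b), and shows that the limit in (a) is the zero set of $\zeta_2$. The complex Ginibre ensemble is one of the cases covered, which identifies that limit.
\end{proof}

\section{Examples}

Example 1 is the flow \eqref{flow} started from a real matrix. Example 2 is the crossover for a single matrix, where we compute the density. Example 3 is a discrete dynamics with no gaussian ingredient.

\subsection{Entrywise diffusion}

Start \eqref{flow} from $X[\chi]$, with $\chi$ real, admissible and of unit variance, and keep $\alpha$ fixed. At time $2t/N$ the matrix is $X[\chi+\theta_t]$, where $\theta_t=(b_t+i\alpha b'_t)/\sqrt N$ for independent standard Brownian motions $b,b'$. By Theorem \ref{thm1}, the local spectra at finitely many values of $t$ converge jointly to the zeros of
\begin{align}
\label{dynamics}
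	D_t(z)=\det\Big(1+\Sigma^{-1}\big[z\Gamma_1+\sqrt{1-x^2}\,(B_t+i\alpha B'_t)\big]\Big).
\end{align}
Here $B,B'$ are infinite matrices of independent standard real Brownian motions, and the determinant is understood as in \eqref{zeta}. For $\alpha=0$ this is the limit of real Ginibre dynamics, with the real and the complex eigenvalues described together. In that case Lemma \ref{lem2} shows that, for real $z,z'$, the law of the sign of $D_t(z)D_{t'}(z')$ depends only on $(z-z')^2+(1-x^2)|t-t'|$. This is the parabolic combination of space and time met in \cite{TZ,BCH,FYO}.

\subsection{Real/complex crossover}

Let $\chi$ be any complex admissible variable with $\E|\chi|^2=1$. After multiplying by a phase, which rotates the spectrum, we may write $\E\chi^2=1-2\gamma^2\ge0$ with $\gamma\ge0$. Then $\re\chi$ and $\im\chi$ are uncorrelated and $\E(\im\chi)^2=\gamma^2$. Suppose that
\begin{align*}
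	\gamma\sqrt{N(1-x^2)}\to s\in[0,\infty].
\end{align*}
If $s<\infty$, Theorem \ref{thm1} applied to $\chi/\sqrt{1-\gamma^2}$ gives $\cE[\chi]\to\cZ(is)$; the factor $1+O(1/N)$ does not affect the limit. If $s=\infty$, Theorem \ref{thm2} gives the complex Ginibre process. These are therefore all the possible limits at $x$ for admissible entries.

\begin{proof}[Proof of Theorem \ref{thm3}]
Theorem \ref{thm1} with gaussian $\chi$ and $\theta_1=0$ identifies $\cZ(0)$. Put $e(r)=e^{2r^2}\erfc(\sqrt2\,r)$. The intensity of the real Ginibre bulk process is $(2\pi)^{-1/2}\delta(y)+\sqrt{2/\pi}\,|y|e(|y|)$ \cite{EDELMAN,BS}. On the other hand, by \eqref{potential} and Fubini's theorem, the intensity of $\cZ(is)$ for $s\ge0$ is
\begin{align}
\label{laplace}
	\frac1{2\pi}\Delta_z\Phi(z,is)=\frac1{2\pi}\Big(1+\partial_y^2F\big(\sqrt{y^2+s^2}\big)\Big)
\end{align}
in the sense of distributions. Comparing at $s=0$ gives $F'(0+)=\sqrt{\pi/2}$ and $F''(r)=2\sqrt{2\pi}\,re(r)-1$. Since $e'=4re-2\sqrt{2/\pi}$, we find
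\begin{align*}
	F'(r)=r+\sqrt{\pi/2}\,e(r).
\end{align*}
Inserting this into \eqref{laplace} gives \eqref{density}.
\end{proof}

On the axis, $\rho_s(0)=1/\pi+e(s)/(2\sqrt{2\pi}\,s)$ decreases strictly from $\infty$ to $1/\pi$. The limits for different $s$ are therefore all distinct. At the two ends of the crossover,
\begin{align*}
	s\rho_s(sy)\to\frac{1}{2\sqrt{2\pi}\,(1+y^2)^{3/2}}\quad(s\to0),\qquad s^2\Big(\rho_s(sy)-\frac1\pi\Big)\to\frac{1-y^2}{4\pi(1+y^2)^2}\quad(s\to\infty).
\end{align*}
The first profile has mass $(2\pi)^{-1/2}$, the density of real eigenvalues. The second is the shallow bump that remains of them. For the gaussian model of \cite{GRELA}, started from the zero matrix, the bulk transition thus takes place at $\alpha\asymp N^{-1/2}$. At the scale $\alpha\asymp N^{-1/4}$ considered there, the local bulk statistics at the real axis are already those of the complex Ginibre ensemble.

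\subsection{Resampling of entries}

Let $\chi$ be real, admissible and of unit variance, for instance a random sign. Let $\chi'$ equal $\chi$ with probability $1-q$ and an independent copy otherwise. Then $\E(\chi'-\chi)^2=2q$ and $\E(\chi'-\chi)\chi=-q$. If $Nq\to t<\infty$, Theorem \ref{thm1} gives
\begin{align*}
	\big(\cE[\chi],\cE[\chi']\big)\to\Big(\cZ(0),\cZ\big(\sqrt{2t(1-x^2)}\big)\Big).
\end{align*}
If $Nq\to\infty$, Theorem \ref{thm2}(b) applied to $(\chi\pm\chi')/2$ gives independent limits. So resampling $o(N)$ randomly chosen entries leaves the local spectrum asymptotically unchanged, while resampling many more than $N$ of them renews it completely.

\section{Conclusions}

Near the real axis, entrywise perturbations of a real i.i.d. matrix at relative variance $1/N$ are described, under the assumptions of Theorem \ref{thm1}, by the single function \eqref{zeta}. The spectral parameter and the directions of the noise enter it in the same way. This symmetry turns the known density of the real Ginibre ensemble into the density of the whole crossover.

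The results concern convergence in law at bulk points $x\in(-1,1)$, for finitely many times and for entries with bounded moments. We have not proved convergence of whole trajectories in \eqref{dynamics} or of the finite $N$ correlation functions, and we have not treated the edge points $x=\pm1$.

\end{document}
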